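# Nuclear-norm minimal residual methods for dissipative Lyapunov equations are low-rank-modified Galerkin methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galerkin methods for the Lyapunov equation $AX+XA^*+CC^*=0$, $C\in\mathbb C^{n\times r}$, and their low-rank modifications are cheap and have low-rank residuals. Minimal residual methods converge monotonically, but they cost more and their iterates can be indefinite. We show that, if the field of values of $A$ lies in the open left half-plane, the first family contains an exact minimal residual method. On any space containing the range of $C$, every Hermitian minimizer of the *nuclear* norm of the residual is positive semidefinite and solves a low-rank-modified Galerkin equation.

Under the same assumption on $A$, we construct an explicit modification from two Riccati equations and one Sylvester equation of the projected size. At step $m$ of the block Arnoldi process, its residual is within a factor $5\sqrt{(m+1)r}$ of the Frobenius-norm minimum. For Hermitian $A$ with condition number $\kappa$, it is also within a factor $5\sqrt{r(3+\ln\kappa)}$. For $r=1$, no low-rank modification improves the worst-case order of either factor. Finally, we reach the nuclear-norm minimum up to a factor $1+\varepsilon$ with a number of small dense solves that does not depend on conditioning. For Hermitian $A$ and fixed $\varepsilon$, this number is polylogarithmic in the projected size.

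**Novelty statement.** For dissipative Lyapunov equations, one projection method is shown to combine exact residual minimization, semidefinite iterates and low-rank residuals. A variant with the cost order of the Galerkin method is near-optimal at every step, regardless of conditioning and nonnormality.

## 1 Introduction

We consider the Lyapunov equation

$$AX+XA^*+CC^*=0,\qquad A\in\mathbb C^{n\times n},\quad C\in\mathbb C^{n\times r},\tag{1}$$

which arises in model reduction, control and the discretization of partial differential equations [16]. Throughout, $A$ is *dissipative*: $A+A^*\prec0$. This makes every orthogonal compression of $A$ stable, meaning that its eigenvalues have negative real part. It also gives $X\succeq0$.

We write $\|\cdot\|_q$ for the Schatten $q$-norm. Thus $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_F=\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the spectral norm. We put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. Arithmetic is exact, and a dense eigenvalue, Sylvester or Riccati problem of order $N$ is counted as $O(N^3)$ operations.

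A projection method approximates $X$ by $\mathcal VY\mathcal V^*$, where $\mathcal V$ has $N\ll n$ orthonormal columns. The Galerkin method obtains $Y$ from a Lyapunov equation of order $N$. Its iterate is semidefinite and, on block Krylov spaces, its residual has rank at most $2r$. The residual norm can oscillate, however, and the available bounds depend on the field of values of $A$ [2].

Minimal residual (MR) methods [7, 10] minimize the Frobenius norm of the residual instead. Their projected problem is considerably more expensive, and its solution can be indefinite. Palitta and Simoncini [14] therefore imposed $Y\succeq0$ as a constraint, at a further cost.

Lund and Palitta [12], building on [6], proposed to imitate MR at Galerkin cost by a *low-rank modification* (LRM) of the projected matrix. Their pseudo-minimal residual (PMR) method follows MR closely in their symmetric experiments, but not in all nonsymmetric ones. They also optimized the modification numerically, in their nearest Kronecker sum (NKS) approach, and observed a small gap to MR. This leaves two questions. How close to a minimal residual can an LRM come? Can a provably good LRM be computed at Galerkin cost?

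We answer both for dissipative $A$.

* In the nuclear norm there is no gap. The unconstrained minimizer is an LRM solution and is automatically semidefinite (Theorem 1).
* An explicit semidefinite LRM solution, computed in $O(N^3)$ operations, is within a factor $O(\sqrt N)$ of the Frobenius-norm minimum. For Hermitian $A$ and block Krylov spaces, the factor is also $O(\sqrt{r(1+\ln\kappa)})$ (Theorem 2).
* The nuclear-norm minimum can be approached at a rate independent of conditioning (Theorem 3). For Hermitian $A$ and fixed relative accuracy, the cost is $O(N^3)$ up to logarithmic factors (Theorem 4).
* In the Frobenius norm, every LRM can lose the factors of Theorem 2, up to a constant, already for symmetric $A$ and $r=1$. On the same problems, Galerkin and PMR lose a factor exponential in $N$ (Theorem 5).

Several ingredients have precedents. Zare, Chen, Jovanović and Georgiou [18] minimize the nuclear norm of a Lyapunov expression as a surrogate for its rank, and they interpret low-rank terms as feedback modifications. Mesbahi and Papavassilopoulos [13] prove that trace minimization minimizes rank for a different class of matrix inequalities. The link between Riccati equations and low-rank solutions of such inequalities goes back to Willems [17]. For linear systems, Chen and Meurant [4] bound the best Galerkin residual up to step $m$ by $\sqrt{m+1}$ times the GMRES residual. To our knowledge, neither the exactness in Theorem 1 nor a condition-free bound like that of Theorem 2 has appeared for (1).

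Section 2 recalls the LRM framework, and Section 3 proves that it contains an MR method. Sections 4 and 5 give the algorithms. Section 6 presents the lower bound, and Section 7 concludes.

## 2 Low-rank modifications and their residuals

Let the span of the orthonormal columns of $\mathcal V\in\mathbb C^{n\times N}$ contain the range of $C$. Write

$$A\mathcal V=\mathcal VH+\widehat{\mathcal V}L,\qquad B=\mathcal V^*CC^*\mathcal V,\qquad D=-(H+H^*)\succ0,$$

where $[\mathcal V,\widehat{\mathcal V}]$ has orthonormal columns and $L\in\mathbb C^{p\times N}$ has rank $p$. If $p=0$, the Galerkin method is exact. We therefore assume $p\ge1$ and set $d=N+p\le2N$. Polynomial, extended and rational block Krylov spaces all have $p\le r$.

By the *Arnoldi case* we mean $m$ steps of the block Arnoldi process without breakdown. Then $N=mr$ and $p=r$. The matrix $H$ is block upper Hessenberg, $L=H_{m+1,m}\mathbf E_m^*$ and $B=\mathbf E_1\Gamma\Gamma^*\mathbf E_1^*$. Here $\mathbf E_j=e_j\otimes I_r$, and $\Gamma$ and all $H_{j+1,j}$ are nonsingular.

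Put $\underline H=\begin{bmatrix}H\\L\end{bmatrix}$, $\underline I=\begin{bmatrix}I_N\\0\end{bmatrix}$ and $\underline B=\underline IB\underline I^*$. Define an operator on Hermitian matrices and its adjoint by

$$\mathcal A(Y)=\underline HY\underline I^*+\underline IY\underline H^*,\qquad \mathcal A^*(Z)=\underline H^*Z\underline I+\underline I^*Z\underline H .$$

Note that $\mathcal A^*(I)=-D$. In the basis $[\mathcal V,\widehat{\mathcal V}]$, the residual of $\mathcal VY\mathcal V^*$ is

$$R(Y)=\mathcal A(Y)+\underline B=\begin{bmatrix}HY+YH^*+B&YL^*\\LY&0\end{bmatrix}.$$

Let $\rho_q=\min_{Y=Y^*}\|R(Y)\|_q$ and $\rho_F=\rho_2$. The minimum exists because $\mathcal A$ is injective. Since $R(Y^*)=R(Y)^*$, allowing non-Hermitian $Y$ would not lower it.

For a *gain* $K\in\mathbb C^{N\times p}$, set

$$H_K=H+KL,\qquad T_K=[\,I\;\;K\,],\qquad U_K=\begin{bmatrix}-K\\I_p\end{bmatrix}.$$

Then $T_K\underline H=H_K$, $T_K\underline I=I$ and $\ker T_K=\operatorname{range}U_K$. Moreover,

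$$T_KR(Y)T_K^*=H_KY+YH_K^*+B,\qquad T_KU_{K'}=K-K'.\tag{2}$$

A Hermitian $Y$ is an *LRM solution* if, for some $K$,

$$H_KY+YH_K^*+B=0.\tag{3}$$

In the Arnoldi case this is the framework of [12], with modification $\mathbf M\mathbf E_m^*$ and $\mathbf M=KH_{m+1,m}$. The Galerkin method has $K=0$, and PMR has $K=H^{-*}L^*$. Equation (3) gives

$$R(Y)=U_KLY\underline I^*+\underline IYL^*U_K^*,\tag{4}$$

so the residual has rank at most $2p$. The following lemma lets us recognize semidefinite LRM solutions.

**Lemma 1.** *Let $Y$ be Hermitian and suppose that*

$$R(Y)=U_{K_+}\Theta U_{K_+}^*-U_{K_-}\Theta U_{K_-}^*,\tag{5}$$

*where $\Theta\succeq0$ and $H_{K_+}$ is stable. Then $Y$ solves (3) with $K=(K_++K_-)/2$, and $Y\succeq0$. In the Arnoldi case, $Y\succ0$ and $H_K$ is stable.*

*Proof.* By (2), $T_KU_{K_+}=-T_KU_{K_-}$. Hence $T_KR(Y)T_K^*=0$, which is (3). Using $T_{K_+}$ instead gives

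$$H_{K_+}Y+YH_{K_+}^*+B+(K_+-K_-)\Theta(K_+-K_-)^*=0,$$

and therefore

$$Y\succeq\int_0^\infty e^{tH_{K_+}}Be^{tH_{K_+}^*}\,dt\succeq0.\tag{6}$$

In the Arnoldi case, a gain changes only the last block column of $H$. The subdiagonal blocks stay nonsingular, so $(H_{K'},B)$ is controllable for every gain $K'$. The integral in (6) is then positive definite. If $x^*H_K=\lambda x^*$ with $x\ne0$, controllability gives $Bx\ne0$. By (3), $2\operatorname{Re}\lambda\;x^*Yx=-x^*Bx<0$. ∎

## 3 A minimal residual method in the nuclear norm

**Theorem 1.** *Let $A$ be dissipative and let $Y_\star$ be Hermitian with $\|R(Y_\star)\|_1=\rho_1$. Then $Y_\star$ is a positive semidefinite LRM solution, and $R(Y_\star)$ has at most $p$ positive and at most $p$ negative eigenvalues. In the Arnoldi case, $Y_\star$ is unique and positive definite, and it solves (3) with a stable $H_K$.*

*Proof.* By the subgradient optimality condition, there is a Hermitian $Z$ with

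$$-I\preceq Z\preceq I,\qquad\mathcal A^*(Z)=0,\qquad\langle Z,R(Y_\star)\rangle=\rho_1 .$$

Since $\langle Z,R(Y)\rangle$ does not depend on $Y$, the same $Z$ serves for every minimizer.

Split $R(Y_\star)=R_+-R_-$ into its positive and negative parts, and put $G_\pm=I\mp Z\succeq0$. Then

$$\langle G_+,R_+\rangle+\langle G_-,R_-\rangle=\rho_1-\langle Z,R(Y_\star)\rangle=0 .$$

Both terms are nonnegative, so

$$G_\pm R_\pm=0,\qquad\text{while}\qquad\mathcal A^*(G_\pm)=-D\prec0.\tag{7}$$

The leading blocks $Q_\pm=\underline I^*G_\pm\underline I$ are positive definite. Indeed, $x^*Q_\pm x=0$ implies $G_\pm\underline Ix=0$. Then $x^*\mathcal A^*(G_\pm)x=0$, and (7) forces $x=0$. We can thus define gains $K_\pm$ by

$$T_{K_\pm}=Q_\pm^{-1}\underline I^*G_\pm .$$

Since $Q_\pm H_{K_\pm}=\underline I^*G_\pm\underline H$, the second relation in (7) reads

$$Q_\pm H_{K_\pm}+H_{K_\pm}^*Q_\pm=-D .$$

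By Lyapunov's theorem, both matrices $H_{K_\pm}$ are stable.

The first relation in (7) gives $T_{K_\pm}R_\pm=0$. Hence $R_\pm=U_{K_\pm}\Theta_\pm U_{K_\pm}^*$ with $p\times p$ matrices $\Theta_\pm\succeq0$, which proves the eigenvalue count. The trailing block of $R(Y_\star)$ vanishes, so $\Theta_+=\Theta_-$, and Lemma 1 applies.

The resulting gain $K=(K_++K_-)/2$ depends only on $Z$. In the Arnoldi case $H_K$ is stable, so (3) has only one solution. ∎

Thus the NKS problem of [12], posed in the nuclear norm, has exactly the MR value. In that norm, the semidefiniteness constraint of [14] is redundant.

**Corollary 1.** *The norms $\|R(Y_\star)\|_1$ are nonincreasing along any nested sequence of spaces. For $1\le q\le\infty$ and $D_A=-(A+A^*)$,*

$$\|R(Y_\star)\|_q\le d^{1-1/q}\rho_q,\qquad\big\|D_A^{1/2}(X-\mathcal VY_\star\mathcal V^*)D_A^{1/2}\big\|_1\le\rho_1 .$$

*Proof.* Monotonicity follows from minimality. The first bound follows from $\|R(Y_\star)\|_q\le\rho_1\le d^{1-1/q}\rho_q$. For the second, regard $R_\pm$ as $n\times n$ matrices. The error is $X_+-X_-$, where $AX_\pm+X_\pm A^*+R_\pm=0$. These solutions satisfy $X_\pm\succeq0$ and $\operatorname{tr}(D_AX_\pm)=\operatorname{tr}R_\pm$. ∎

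**Remark 1.** Stability of $A$ cannot replace dissipativity. Take the stable matrix $A=\begin{bmatrix}1&-3\\1&-2\end{bmatrix}$ and $\mathcal V=C=e_1$. Then $\|R(y)\|_1^2=(2y+1)^2+4y^2$, which is smallest at $y=-1/4$.

**Remark 2 (restarts).** The Frobenius MR method was left out of the restarted experiments in [12] because it lacks an LRM form. The nuclear MR method has no such obstacle, since our derivation of (5) and (3) did not use $B\succeq0$. Suppose each cycle uses a block Krylov space generated by the range of the current residual $R$, without compression. Then the residual rank at most doubles per cycle.

The method also converges for every cycle length. The correction $tR$ is admissible and leaves the residual $(I+tA)R(I+tA)^*-t^2ARA^*$. If $A+A^*\preceq-2\alpha I$ with $\alpha>0$, its nuclear norm is at most $(1-2t\alpha+2t^2\|A\|_\infty^2)\|R\|_1$ for $t\ge0$. Each cycle therefore contracts by the factor $1-\alpha^2/(2\|A\|_\infty^2)$ or better. We do not claim that the accumulated iterates are semidefinite.

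## 4 A Riccati-modified Galerkin method

### 4.1 Construction

Theorem 1 suggests building residuals of the form (5) directly. We use the following standard fact [9]. If $H$ is stable and $W\succ0$ has order $d$, the Riccati equation

$$HP+PH^*+W_{11}-(PL^*+W_{12})W_{22}^{-1}(LP+W_{21})=0$$

has a unique Hermitian solution $P=P(W)$ for which the gain $K(W)=-(PL^*+W_{12})W_{22}^{-1}$ makes $H_{K(W)}$ stable. This *stabilizing* solution depends continuously on $W$.

In our notation the equation says

$$\mathcal A(P(W))+W=U_{K(W)}W_{22}U_{K(W)}^*.\tag{8}$$

With $K=K(W)$, it follows that $H_KP+PH_K^*+T_KWT_K^*=0$. Hence $P(W)\succ0$, and taking traces in (8) gives

$$\operatorname{tr}(U_KW_{22}U_K^*)=\operatorname{tr}W-\operatorname{tr}(DP(W))\le\operatorname{tr}W.\tag{9}$$

For a weight $W\succ0$, put $K_-=K(W)$ and $K_+=K(W+\underline B)$, and define

$$Y(W)=P(W+\underline B)-P(W),\qquad\psi(W)=\operatorname{tr}W+\operatorname{tr}(U_{K_+}W_{22}U_{K_+}^*).$$

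**Proposition 1.** *For every $W\succ0$, the matrix $Y(W)$ is a positive semidefinite LRM solution with $\|R(Y(W))\|_1\le\psi(W)$.*

*Proof.* Subtracting (8) for $W$ from (8) for $W+\underline B$ gives (5) with $\Theta=W_{22}$. Now apply Lemma 1, the triangle inequality and (9). ∎

A suitably scaled identity is already a good weight.

**Algorithm 1 (Riccati-modified Galerkin step).**

1. Compute the stabilizing solution $\Sigma$ of $H\Sigma+\Sigma H^*+I-\Sigma L^*L\Sigma=0$. Set $K_0=-\Sigma L^*$ and $\omega=\|U_{K_0}\|_F$.
2. Solve $H_{K_0}S+SH^*+B=0$ and set $\tau=\|LS\|_F$. If $\tau=0$, return $S$.
3. Set $\delta=\tau/\omega$ and return the stabilizing solution $Y$ of
$$H_{K_0}Y+YH_{K_0}^*+B-\delta^{-1}YL^*LY=0.\tag{10}$$

Here $\Sigma=P(I)$, and $-K_0$ is the Kalman gain of the pair $(H,L)$ for unit weights. If $\tau=0$, then $S$ is the Galerkin solution and $R(S)=0$. Otherwise $P(\delta I)=\delta\Sigma$, and substitution shows that $P(\delta I+\underline B)=\delta\Sigma+Y$. Hence

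$$Y=Y(\delta I),\qquad K_-=K_0,\qquad K_+=K_0-\delta^{-1}YL^*.$$

The cost is $O(N^3)$ for every block size. This is the order of a Galerkin step, with a larger constant.

### 4.2 Comparison with the minimal residual

**Theorem 2.** *Let $A$ be dissipative. Algorithm 1 returns a positive semidefinite LRM solution $Y$ with*

$$\tau\le\rho_F\le\|R(Y)\|_F\le\|R(Y)\|_1\le5\omega\tau\le5\omega\rho_F.$$

*Moreover, $\omega^2\le d$, where $d=(m+1)r$ in the Arnoldi case. If $A$ is Hermitian with condition number $\kappa$, then also $\omega^2\le p(3+\ln\kappa)$.*

*Proof.* **Step 1: $\tau\le\rho_F$.** The matrix $\Pi=\Sigma^{-1}\succ0$ satisfies $\Pi H+H^*\Pi=L^*L-\Pi^2$. Let $\widetilde Y$ be any Hermitian matrix, let $R_{11}$ be the leading block of $R(\widetilde Y)$, and put $E=S-\widetilde Y$. Then

$$HE+EH^*=\Sigma L^*LS-R_{11}.$$

Taking the inner product with $2\Pi E$ yields

$$\|LE\|_F^2-\|\Pi E\|_F^2-\operatorname{tr}(E^*\Pi ED)=2\langle LE,LS\rangle-2\langle\Pi E,R_{11}\rangle .$$

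The trace is nonnegative. Therefore

$$\tau^2-\|L\widetilde Y\|_F^2=2\langle LE,LS\rangle-\|LE\|_F^2\le2\langle\Pi E,R_{11}\rangle-\|\Pi E\|_F^2\le\|R_{11}\|_F^2,$$

which gives $\tau\le\|R(\widetilde Y)\|_F$.

**Step 2: $\|R(Y)\|_1\le5\omega\tau$.** We may assume $\tau>0$. We claim that, for any $\delta>0$ in (10),

$$\|K_+\|_F\le\|K_0-\delta^{-1}S^*L^*\|_F.\tag{11}$$

For fixed $\delta$, both sides are continuous in $B\succeq0$. So we may assume $B\succ0$, and then $Y\succ0$ by (6). Equation (10) implies

$$H_{K_0}^*Y^{-1}+Y^{-1}H_{K_0}\preceq\delta^{-1}L^*L.\tag{12}$$

It can also be written as $HY+YH_{K_0}^*+B+K_+LY=0$. Subtract the adjoint of the equation for $S$ and put $E=Y-S^*$ to obtain

$$HE+EH_{K_0}^*+K_+LY=0 .$$

Take the inner product with $2EY^{-1}$. The first term contributes $-\operatorname{tr}(Y^{-1}E^*DE)\le0$. By (12), the second contributes at most $\delta^{-1}\|EL^*\|_F^2$. The third contributes $2\langle EL^*,K_+\rangle$. Hence

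$$0\le\delta^{-1}\|EL^*\|_F^2+2\langle EL^*,K_+\rangle=\delta\big(\|K_++\delta^{-1}EL^*\|_F^2-\|K_+\|_F^2\big).$$

Since $K_++\delta^{-1}EL^*=K_0-\delta^{-1}S^*L^*$, this proves (11).

For $\delta=\tau/\omega$, it follows that

$$\|U_{K_+}\|_F\le\|U_{K_0}+\delta^{-1}\underline IS^*L^*\|_F\le\omega+\tau/\delta=2\omega.\tag{13}$$

Now (5) with $\Theta=\delta I$ gives $\|R(Y)\|_1\le\delta(4\omega^2+\omega^2)=5\omega\tau$.

**Step 3: bounds on $\omega$.** Inequality (9) with $W=I$ is $\omega^2\le d$.

Let $A$ be Hermitian. After a unitary change of basis, $H=-\operatorname{diag}(\lambda_i)$ with $\lambda_i>0$ and $\lambda_i/\lambda_j\le\kappa$. We have

$$\Sigma=\int_0^\infty e^{tH}(I-K_0K_0^*)e^{tH}\,dt\succ0 .$$

Every column $v$ of $K_0$ therefore satisfies

$$\Big[\frac{v_i\bar v_j}{\lambda_i+\lambda_j}\Big]_{i,j}\preceq\operatorname{diag}\Big(\frac1{2\lambda_i}\Big).$$

Let $J$ be a set of indices on which the $\lambda_i$ differ by at most a factor $e^2$. Test the inequality with the vector that has entries $\sqrt{\lambda_i}\,v_i$ on $J$ and zeros elsewhere:

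$$\sum_{i,j\in J}\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}|v_i|^2|v_j|^2\le\sum_{i\in J}|v_i|^2 .$$

Each fraction is at least $1/\cosh1>1/2$, so $\sum_{i\in J}|v_i|^2\le2$. At most $1+\frac12\ln\kappa$ such sets cover all indices. Thus $\|v\|^2\le2+\ln\kappa$, and $\omega^2=p+\|K_0\|_F^2\le p(3+\ln\kappa)$. ∎

Since $\tau$ is a lower bound for both $\rho_F$ and $\rho_1$, the algorithm certifies its own distance from MR without solving a least-squares problem.

## 5 Reaching the minimal residual

We now improve the weight. For $W\succ0$ and $K_+=K(W+\underline B)$, define

$$G(W)=T_{K_+}^*QT_{K_+}\succeq0,\qquad\text{where}\quad H_{K_+}^*Q+QH_{K_+}+D=0 .$$

**Lemma 2.** *Let $W\succ0$ and $G=G(W)$.*

*(a) Let $Y$ be Hermitian, let $R_-$ be the negative part of $R(Y)$, and let $\widehat W=R_-+\eta I$ with $\eta>0$. Then*
$$\psi(W)+\langle2I-G,\widehat W-W\rangle\le\|R(Y)\|_1+2\eta d .$$

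*(b) For $W'\succ0$ and $\Delta=W'-W$,*
$$\psi(W')\le\psi(W)+\langle2I-G,\Delta\rangle+\operatorname{tr}(G\Delta W'^{-1}\Delta).$$

*(c) $\operatorname{tr}W\le\psi(W)$ and $\langle G,W\rangle\le2\psi(W)$.*

*Proof.* We have $\mathcal A^*(G)=-D$, so $\mathcal A^*(I-G)=0$. Also $GU_{K_+}=0$. Pairing (8) for $W+\underline B$ with $I-G$ gives

$$\psi(W)=\langle2I-G,W\rangle+\langle I-G,\underline B\rangle.\tag{14}$$

(a) In (14) we may replace $\underline B$ by $R(Y)=R_+-R_-$. The left side of (a) then equals $\operatorname{tr}R_++\operatorname{tr}R_-+2\eta d-\langle G,R_++\eta I\rangle$, and the last inner product is nonnegative.

(b) Put $x(t)=T_{K_+}^*e^{tH_{K_+}^*}D^{1/2}$. Then

$$G=\int_0^\infty xx^*\,dt,\qquad\frac{d}{dt}\,\underline I^*x=\underline H^*x,\qquad\underline I^*x(0)=D^{1/2}.$$

Let $x+\xi$ be the corresponding function for $W'$, and put $G'=G(W')$. For Hermitian $P$, the function $x^*\mathcal A(P)\xi$ is the derivative of $x^*\underline IP\underline I^*\xi$, which vanishes at $0$ and at $\infty$. Since $x^*U_{K_+}=0$, equation (8) gives $\int_0^\infty x^*(W+\underline B)\xi\,dt=0$. Consequently,

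$$\langle G'-G,W'+\underline B\rangle=\int_0^\infty\Big(2\langle\Delta x,\xi\rangle+\langle\xi,(W'+\underline B)\xi\rangle\Big)dt\ge-\operatorname{tr}(G\Delta W'^{-1}\Delta).$$

In the last step we dropped $\underline B\succeq0$ and completed the square. By (14), the left side equals $\psi(W)+\langle2I-G,\Delta\rangle-\psi(W')$.

(c) The first bound is immediate from the definition of $\psi$. Together with (b) for $W'=2W$, it gives

$$2\operatorname{tr}W\le\psi(2W)\le\psi(W)+2\operatorname{tr}W-\tfrac12\langle G,W\rangle .\qquad∎$$

Taking $W=\widehat W$ in (a) and using Proposition 1 yields

$$\|R(Y(\widehat W))\|_1\le\|R(Y)\|_1+2\eta d.\tag{15}$$

So two Riccati solves turn *any* Hermitian approximation into a semidefinite LRM solution, with an arbitrarily small increase in the nuclear norm of its residual.

### 5.1 General dissipative matrices

Assume $\tau>0$, since otherwise Algorithm 1 is exact. Starting from $W_0=\delta I$, iterate

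$$W_{j+1}^{-1}=W_j^{-1}+\frac{2I-G(W_j)}{6\,\psi(W_j)}.\tag{16}$$

Each step needs one Riccati solve, one Lyapunov solve and one inversion. It is a mirror descent step for $-\ln\det$, and our analysis follows the relative smoothness argument of [1, 11].

**Theorem 3.** *Let $A$ be dissipative and $0<\varepsilon\le1$. The matrices $W_j$ are positive definite, and $\psi(W_j)$ is nonincreasing. The semidefinite LRM solutions $Y(W_j)$ satisfy*

$$\|R(Y(W_j))\|_1\le(1+\varepsilon)\rho_1\qquad\text{for all}\quad j\ge\frac{24\,d}{\varepsilon}\Big(7+\ln\frac d\varepsilon\Big).$$

*Proof.* Write $\psi_j=\psi(W_j)$, $G_j=G(W_j)$, and

$$\beta(W',W)=\operatorname{tr}(W^{-1}W')-\ln\det(W^{-1}W')-d\ge0 .$$

By Lemma 2(c), the spectrum of $W_j^{1/2}(2I-G_j)W_j^{1/2}$ lies in $[-2\psi_j,2\psi_j]$. Hence $W_{j+1}\succ0$, and the eigenvalues $\mu_i$ of $W_j^{-1}W_{j+1}$ lie in $[3/4,3/2]$.

On this interval $(\mu-1)^2/\mu\le3(\mu-1-\ln\mu)$, because the right side minus the left vanishes at $1$ and has derivative $(2\mu-1)(\mu-1)/\mu^2$. Since $W_j^{1/2}G_jW_j^{1/2}\preceq2\psi_jI$, the last term in Lemma 2(b) is at most

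$$2\psi_j\sum_i\frac{(\mu_i-1)^2}{\mu_i}\le6\psi_j\,\beta(W_{j+1},W_j).$$

For any $\widehat W\succ0$, equation (16) and the definition of $\beta$ give

$$\langle2I-G_j,W_{j+1}-\widehat W\rangle=6\psi_j\big[\beta(\widehat W,W_j)-\beta(\widehat W,W_{j+1})-\beta(W_{j+1},W_j)\big].$$

Lemma 2(b) therefore yields

$$\psi_{j+1}\le\psi_j+\langle2I-G_j,\widehat W-W_j\rangle+6\psi_j\big[\beta(\widehat W,W_j)-\beta(\widehat W,W_{j+1})\big].\tag{17}$$

The choice $\widehat W=W_j$ shows that $\psi_{j+1}\le\psi_j$.

Next take $\widehat W$ from Lemma 2(a), with $Y=Y_\star$ and $\eta=\varepsilon\rho_1/(4d)$. The first two terms on the right of (17) then sum to at most $(1+\varepsilon/2)\rho_1$. Divide by $\psi_j$, use $1-s\le-\ln s$ for $s=\psi_{j+1}/\psi_j$, and sum:

$$\sum_{i<j}\Big(1-\frac{(1+\varepsilon/2)\rho_1}{\psi_i}\Big)\le6\beta(\widehat W,W_0)+\ln\frac{\psi_0}{\psi_j}.\tag{18}$$

Theorem 2 and $1\le\omega^2\le d$ give $\delta\le\tau\le\rho_1\le5d\delta$. Since $\operatorname{tr}\widehat W\le\frac54\rho_1$ and $\widehat W\succeq\eta I$,

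$$\beta(\widehat W,W_0)\le\tfrac{21}4d+d\ln(4d/\varepsilon).$$

By (13), $\psi_0\le\delta d+4\omega\tau\le5d\rho_1$, while $\psi_j\ge\rho_1$. As $d\ge2$, the right side of (18) is at most $6d(7+\ln(d/\varepsilon))$.

If $\psi_j>(1+\varepsilon)\rho_1$, every term on the left of (18) exceeds $\varepsilon/4$. This is impossible for the stated $j$, and Proposition 1 completes the proof. ∎

### 5.2 Hermitian matrices

For Hermitian $A$, a change of variables makes the number of steps polylogarithmic in $d$. We need two known results.

* Triangular truncation of matrices of order $d\ge2$ has norm $O(\ln d)$ with respect to the nuclear norm [8].
* Let $f$ be convex and $c$-Lipschitz in the nuclear norm on the semidefinite matrices of order $d$ and trace one. Then $j$ steps of entropic mirror descent minimize $f$ up to an error $O(c\sqrt{\ln d/j})$. Each step uses one subgradient and one eigendecomposition [3, Sections 4.2–4.3].

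**Theorem 4.** *Let $A$ be Hermitian negative definite and $0<\varepsilon\le1$. Given $H$, $L$ and $B$, a positive semidefinite LRM solution $Y$ with $\|R(Y)\|_1\le(1+\varepsilon)\rho_1$ can be computed in $O(\varepsilon^{-2}d^3\ln^6d)$ operations. The implied constant is absolute.*

*Proof.* There is a $\theta=O(\ln d)$ such that

$$\|\Omega E\|_1\le\theta\,\|\Omega E+E\Omega\|_1\tag{19}$$

for all $\Omega\succ0$ and $E$ of order $N$ (compare [5]). Indeed, in an eigenbasis of $\Omega$, the map $\Omega E+E\Omega\mapsto\Omega E$ multiplies entry $(i,j)$ by

$$\frac{\lambda_i}{\lambda_i+\lambda_j}=\int_0^\infty\mathbf 1[\lambda_i>s\lambda_j]\,\frac{ds}{(1+s)^2}.$$

After sorting, each indicator pattern is a submatrix of a triangular pattern of order $2N$. Averaging proves (19).

Now take $\Omega=(\underline H^*\underline H)^{1/2}$, so that $\|\Omega E\|_1=\|\underline HE\|_1$. For Hermitian $E$, put $F=\Omega E+E\Omega$. Applying (19) to $\Omega$ and to $-H$ gives

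$$\|\mathcal A(E)\|_1\le2\theta\|F\|_1,\qquad\|F\|_1\le2\big(\|HE\|_1+\|LE\|_1\big)\le2(\theta+1)\|\mathcal A(E)\|_1 .$$

Fix a Hermitian $Y_0$. The convex function $F\mapsto\|R(Y_0+E)\|_1$ is $2\theta$-Lipschitz. At a minimizer we have $\|\mathcal A(E)\|_1\le2\|R(Y_0)\|_1$, so $F$ lies in the nuclear-norm ball of radius $\varrho=4(\theta+1)\|R(Y_0)\|_1$. That ball is the image of the trace-one semidefinite matrices $M$ of order $2N$ under the $\varrho$-Lipschitz map $M\mapsto\varrho(M_{11}-M_{22})$.

Hence $O(\gamma^{-2}\ln^5d)$ mirror descent steps produce a residual of nuclear norm at most $\rho_1+\gamma\|R(Y_0)\|_1$. A subgradient requires the sign of the current residual and a Lyapunov solve with $\Omega$, so each step costs $O(d^3)$.

Start from Algorithm 1, whose residual norm is at most $5\sqrt d\,\rho_1$, and stop if $\tau=0$. After $O(\ln d)$ rounds with $\gamma=1/2$, the norm is at most $3\rho_1$. One round with $\gamma=\varepsilon/6$ brings it to $(1+\varepsilon/2)\rho_1$. Finally, apply (15) with $\eta=\varepsilon\tau/(4d)$. ∎

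## 6 Limits of the framework

Among the Schatten norms, only the nuclear norm admits Theorem 1. The following result also shows that the factors in Corollary 1 and Theorem 2 have the best possible order for $r=1$.

**Theorem 5.** *Let $k\ge1$ and $m=2k$. There are a real symmetric negative definite $A$ of order $m+1$, with condition number $\kappa\le10^{3k}$, and a vector $C$ such that $m$ Arnoldi steps run without breakdown and the following hold at step $m$.*

*(a) Every LRM solution satisfies $\|R(Y)\|_q\ge\frac12k^{1-1/q}\rho_q$ for all $1\le q\le\infty$. In particular,*
$$\frac{\|R(Y)\|_F}{\rho_F}\ge\sqrt{\frac m8}\ge\frac{\sqrt{\ln\kappa}}6 .$$

*(b) The Galerkin and PMR solutions satisfy $\|R(Y)\|_F\ge10^k\rho_F/(25k^{3/2})$.*

*Proof.* Let $Y_G$ be the Galerkin solution and $g=Y_GL^*$. The attainable residuals are

$$R_G+\mathcal A(E),\qquad R_G=\begin{bmatrix}0&g\\g^*&0\end{bmatrix},\quad E=E^*,$$

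so they depend only on $(H,L,g)$. We first study a limiting triple and then approximate it by Krylov data.

**The limiting triple.** For $1\le i\le k$, let $\ell_i=10^{-i}$ and $\lambda_i=\ell_i^2$. With $\Lambda=\operatorname{diag}(\lambda_i)$, put

$$H=-\begin{bmatrix}\Lambda&0\\0&\Lambda\end{bmatrix},\qquad L=[\,\ell^T\;\;0\,],\qquad g=\frac12\begin{bmatrix}0\\\Lambda^{-1}\ell\end{bmatrix}.$$

For $E_0=-\frac12\begin{bmatrix}0&\Lambda^{-1}\\\Lambda^{-1}&0\end{bmatrix}$, the residual $R_G+\mathcal A(E_0)$ has leading block $\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix}$ and vanishes elsewhere. Its Schatten $q$-norm is $(2k)^{1/q}$.

For a lower bound on $\rho_1$, define

$$Z=\begin{bmatrix}Z_{11}&z\\z^T&0\end{bmatrix},\qquad z=\begin{bmatrix}0\\2\ell\end{bmatrix},\qquad HZ_{11}+Z_{11}H+zL+L^Tz^T=0.\tag{20}$$

Then $\mathcal A^*(Z)=0$, so $\rho_1\ge2z^Tg/\|Z\|_\infty$. Here $z^Tg=k$, and

$$Z_{11}=\begin{bmatrix}0&M\\M&0\end{bmatrix},\qquad M_{ij}=\frac{2\ell_i\ell_j}{\lambda_i+\lambda_j}\le2\cdot10^{-|i-j|},\qquad M_{ii}=1 .$$

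Thus $\|Z\|_\infty\le\frac{13}9+\frac2{\sqrt{99}}<1.7$, and $2z^Tg/\|Z\|_\infty>1.1k$.

The PMR gain $K=H^{-1}L^T$ has $\|U_K\|_F\ge10^k$. The matrix $H_K=H^{-1}(H^2+L^TL)$ is a product of a negative and a positive definite matrix, so it is stable. The PMR residual is $R_G+\mathcal A(E)$, where

$$H_KE+EH_K^T+Kg^T+gK^T=0.\tag{21}$$

As in (4), this residual equals $U_Kv^T+vU_K^T$ with $v=\underline I(g+EL^T)$.

Let $u$ consist of the first $k$ entries of column $k+1$ of $E$. Then $v_{k+1}=5+\ell^Tu$, and (21) gives $(\Lambda+\lambda_1I)u=-v_{k+1}\Lambda^{-1}\ell$. Hence

$$v_{k+1}=\frac5{1+\sum_i(\lambda_i+\lambda_1)^{-1}}>\frac5{101k}.$$

The Frobenius norm of the PMR residual is at least $\sqrt2\,\|U_K\|_F\|v\|$, so it exceeds $b_k=5\sqrt2\cdot10^k/(101k)$. Also $\|R_G\|_F\ge10^k/\sqrt2>b_k$.

Finally, put

$$A=\begin{bmatrix}H&L^T\\L&-(2k+1)\end{bmatrix}.\tag{22}$$

The inequality $2\ell_ix_iy\le\frac12\lambda_ix_i^2+2y^2$ gives $-A\succeq\frac12100^{-k}I$. Since $\|A\|_\infty\le2k+2$, we have $\kappa\le(4k+4)100^k<10^{3k}$.

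**Approximation by Krylov data.** Take $H=-\operatorname{diag}(\mu_1,\dots,\mu_m)$ with distinct $\mu_i>0$, a real row $L$ with nonzero entries, and $\sigma>0$. Define $A$ by (22), and set

$$C=\begin{bmatrix}c\\0\end{bmatrix},\qquad c_i=\frac{\sigma}{L_i\prod_{j\ne i}(\mu_j-\mu_i)} .$$

Partial fractions give $L(sI-H)^{-1}c=\sigma/\prod_j(s+\mu_j)$. Thus $LH^jc=0$ for $j\le m-2$, and $LH^{m-1}c=\sigma$. It follows that $C,\dots,A^{m-1}C$ span the first $m$ coordinates, and that $A^mC$ leaves this span. There is no breakdown.

We may use $\mathcal V=\underline I$, because an orthogonal change of basis affects neither the residual norms nor the methods. Then $(Y_G)_{ij}=c_ic_j/(\mu_i+\mu_j)$, and

$$g_i=\frac{\sigma c_i}{\prod_j(\mu_i+\mu_j)}=\frac{\sigma^2\pi_i}{L_i},$$

where $\pi_i\ne0$ depends only on the $\mu_j$.

Fix distinct $\mu_j$ close to their limiting values. For $i\le k$, set $L_i=\ell_i$. For $i>k$, choose $L_i$ so that $g_i$ equals its limiting value. As $\sigma\to0$, we have $g_i\to0$ for $i\le k$ and $L_i\to0$ for $i>k$. So Krylov triples come arbitrarily close to the limiting triple.

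**Conclusion.** The residual for $E_0$, the solutions of (20) and (21), and the matrix (22) depend continuously on the triple. For a sufficiently close Krylov triple we therefore have $A\prec0$ and $\kappa\le10^{3k}$. The Galerkin and PMR residual norms still exceed $b_k$, and

$$\rho_1\ge1.1k,\qquad\rho_q\le(2k)^{1/q}+0.1\le1.1(2k)^{1/q}\quad\text{for all }q .$$

Part (b) follows from $b_k/(1.1\sqrt{2k})>10^k/(25k^{3/2})$. By (4), every LRM residual has rank at most two. Hence

$$\|R(Y)\|_q\ge2^{1/q-1}\rho_1\ge\tfrac12k^{1-1/q}\rho_q .$$

Together with $\ln\kappa\le7k$, this proves (a). ∎

On these problems, Algorithm 1 stays within a factor $5\sqrt{m+1}$ of $\rho_F$.

## 7 Conclusions and outlook

For dissipative Lyapunov equations, the LRM framework contains the nuclear-norm minimal residual method. That method is monotone and semidefinite, and its residual has rank at most $2r$ on polynomial, extended and rational block Krylov spaces containing the range of $C$. In the Frobenius norm and for $r=1$, the worst-case gap between the best LRM and MR at step $m$ has order $\sqrt m$. Three small matrix equations suffice to attain this order.

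Some questions remain open. For non-Hermitian $A$, our bound for reaching $(1+\varepsilon)\rho_1$ is of order $d^4/\varepsilon$ up to a logarithm, and we do not know whether nearly cubic cost is possible. The residuals of Algorithm 1 stay within a factor $5\omega$ of a monotone sequence, but we have not shown that they are monotone themselves. Our results are theoretical, and the practical speed and floating-point behavior of the algorithms have yet to be tested. Extensions to generalized Lyapunov and algebraic Riccati equations would also be of interest.
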